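# Exchange Methods for Split Feasibility Problems in Banach Spaces: Uniform Rates and Alternating Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L$ be a bounded linear operator between real Banach spaces. We study the split feasibility problem for $L$ when its two convex sets are held by two parties, who may compute freely but may exchange only bits and generating points of their own sets. For polytopes in the closed image of the unit ball, we prove that three conditions are equivalent: every accuracy can be reached with an amount of exchange independent of the data; $L$ has no alternating trees; the $n$-step UMD constants of $L$ are $o(n)$. The resulting methods also work for weakly compact convex sets. Reflexivity is not necessary for such a uniform rate. For the integration operator from $L^1[0,1]$ to $C[0,1]$, $n$ messages give error $O(n^{-1/2})$, whereas its two-variable analogue admits no uniform rate. There is also a nonreflexive Banach space in which $n$ messages give error $O(n^{-1/60})$.

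2020 *Mathematics Subject Classification*. Primary 47J25; Secondary 46B07, 46B09, 68Q11.

Keywords. Split feasibility problem; Rate of convergence; Martingale transform; Nonreflexive Banach space.

## 1. Introduction

Let $E_1,E_2$ be Banach spaces, let $L:E_1\to E_2$ be a bounded linear operator, and let $C\subset E_1$ and $Q\subset E_2$ be closed and convex. The split feasibility problem of Censor and Elfving [1] asks for a point

$$x^*\in C\quad\text{with}\quad Lx^*\in Q. \tag{1.1}$$

Takahashi, Xu and Yao [2] treated in Hilbert spaces the version

$$0\in Bx^*,\qquad Lx^*\in F(T), \tag{1.2}$$

where $B$ is maximal monotone and $F(T)$ is the fixed point set of a nonexpansive mapping $T$.

Extensions to Banach spaces, such as [3], usually assume uniform convexity and smoothness. Liu, Chang, Zuo and Li [4] solved (1.2) by a shrinking projection method when $E_1$ is 2-uniformly convex and 2-uniformly smooth and $E_2$ is smooth, strictly convex and reflexive.

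Two features of their theorem are our starting point. First, $E_1$ must be isomorphic to a Hilbert space [5], while $E_2$ is, up to renorming, any reflexive space. This suggests that the right hypothesis concerns $L$. Second, each step uses the metric projection onto $F(T)$, so work that involves only one of the two sets is treated as free. We therefore ask:

*If all work on a single set is free, for which operators $L$ can (1.1) be solved at a rate independent of the sets?*

We make this precise with the model of Kane, Livni, Moran and Yehudayoff [6]. Two parties each hold a generating set of one of the convex sets, and they exchange bits and points of these generating sets. It is shown in [6] that no bounded amount of exchange decides exactly whether two convex hulls meet. We consider approximate solutions, for which the norm matters.

We prove three theorems. Their positive statements hold for weakly compact convex sets in the closed image of the unit ball, and their negative statements already hold for polytopes.

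* A uniform rate exists if and only if $L$ has no *alternating trees*, and if and only if its $n$-step UMD constants satisfy $\beta_n(L)=o(n)$ (Theorem 3.1). The Banach spaces are arbitrary.
* The integration operator $L^1[0,1]\to C[0,1]$, which is not weakly compact, admits the rate $O(n^{-1/2})$. Integration in two variables admits no rate (Theorem 3.2).
* There is a nonreflexive Banach space $X$ with $\beta_n(X)=O(n^{59/60})$, and hence with a polynomial rate (Theorem 3.3).

The dimension-free rates known to us all rest on some form of uniform convexity or smoothness. Sherman's method [7] for $\ell_\infty^d$ loses a factor $\log d$, and the multi-round lower bounds of Arjevani and Shamir [8] concern Euclidean spaces and a restricted class of algorithms.

Super-reflexive spaces satisfy $\beta_n=o(n)$ by Pisier's inequalities [9]. Wenzel [10] asked how the UMD constants of the summation operators grow. Linear growth would have made $\beta_n=o(n)$ equivalent to super-reflexivity. Theorem 3.3 shows that this equivalence is false, and Theorem 3.1 gives the correct one. Lorist and van Neerven [11] recently settled the closely related problem of comparing UMD and Hilbert transform constants, and we claim no priority for the order $\sqrt n$ for Walsh–Paley martingales and finite summation operators. Here we need a dimension-free bound for arbitrary filtrations, and then its extension from an operator to a space.

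Several ingredients are borrowed. The space $X$ is a continuous version of a space of Pisier and Xu [12]. Our potential functions follow Burkholder's method [13]; related uses are in [14] and, for online algorithms, in [15]. The encoding of a functional by points adapts the compression scheme of Moran and Yehudayoff [16]. The lower bound uses round elimination, as does [6].

We count exchanges only, and do not claim that the computations between exchanges are cheap.

## 2. Preliminaries

All Banach spaces are real, and $\mathbb B_E$ is the closed unit ball of $E$. The sign $\lesssim$ hides an absolute constant. We assume $\|L\|\le1$ and put

$$K=\overline{L(\mathbb B_{E_1})}\subset E_2 .$$

If (1.1) has a solution in $\mathbb B_{E_1}$, then $L(C\cap\mathbb B_{E_1})$ and $Q\cap K$ are intersecting convex subsets of $K$. This leads to the following definition.

**Definition 2.1** An *instance* is a pair of sets $A_0,A_1\subset K$ whose closed convex hulls are weakly compact and intersect. It is *finite* if both sets are finite. Party $i$ knows $L$ and $A_i$.

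In an *$(n,r)$-method* the parties alternately send $n$ messages in total, party $0$ first. A message consists of at most $r$ points of the sender's set and at most $r$ bits. It may depend arbitrarily on the sender's set, the earlier messages and random coins. Finally party $i$ outputs $u_i\in\operatorname{conv}A_i$. The *error* is $\mathbb E\|u_0-u_1\|$.

Write $[m]=\{1,\dots,m\}$. For words $\pi,\pi'$, let $|\pi\wedge\pi'|$ be the length of their longest common initial segment.

**Definition 2.2** The operator $L$ *has alternating trees* if there is $\gamma>0$ with the following property. For all $m\ge2$ and $h\ge1$ there are $t\in\mathbb R$ and $x_\pi\in K$, $f_\pi\in\mathbb B_{E_2^*}$ $(\pi\in[m]^h)$ such that

$$\langle x_\pi,f_{\pi'}\rangle\ge t+\gamma\ \text{ if }|\pi\wedge\pi'|\text{ is even},\qquad \langle x_\pi,f_{\pi'}\rangle\le t\ \text{ if }|\pi\wedge\pi'|\text{ is odd}. \tag{2.1}$$

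Martingales live on finite probability spaces with arbitrary filtrations $(\mathcal F_k)$, whose first term need not be trivial. We write $\mathbb E_k$ for conditional expectation. For a martingale $M_1,\dots,M_{2N}$ put

$$\mathcal AM=\frac1N\sum_{k=1}^{2N}(-1)^kM_k .$$

Let $\rho_N=\rho_N(L)$ be the supremum of $\mathbb E\|\mathcal AM\|$ over $K$-valued martingales. Choosing norming functionals gives

$$N\rho_N=\sup\sum_{k=1}^{2N}(-1)^k\,\mathbb E\langle M_k,F_k\rangle, \tag{2.2}$$

where $(M_k,F_k)$ ranges over martingales in $K\times\mathbb B_{E_2^*}$. By density we may take $M_k=Lx_k$, with $(x_k)$ a martingale in $\mathbb B_{E_1}$.

Let $\tilde\rho_N$ and $\beta_n$ be the least constants such that

$$\|L\mathcal Ax\|_{L^2}\le\tilde\rho_N\|x_{2N}\|_{L^2},\qquad \Big\|\sum_{k=1}^n\pm L(x_k-x_{k-1})\Big\|_{L^2}\le\beta_n\|x_n\|_{L^2}$$

for all $E_1$-valued martingales and all choices of signs. The $\beta_n$ are the *$n$-step UMD constants* of $L$. The constants of a space are those of its identity operator.

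**Lemma 2.3** [17] Let $D$ be a weakly compact convex subset of a Banach space and let $\Theta$ be a convex set. If $\varphi:D\times\Theta\to\mathbb R$ is continuous and convex in the first variable and concave in the second, then $\min_D\sup_\Theta\varphi=\sup_\Theta\min_D\varphi$.

**Lemma 2.4** [18] Let $\mathcal H$ be a uniformly bounded family of real functions on a set $Z$. Call $Y\subset Z$ *$\gamma$-shattered* if there is $t$ such that, for every $Y'\subset Y$, some $g\in\mathcal H$ is at least $t+\gamma$ on $Y'$ and at most $t$ on $Y\setminus Y'$. Suppose that for each $\gamma>0$ the $\gamma$-shattered sets have bounded size. Then for each $\delta>0$ and all large $r$, every finitely supported probability measure $\nu$ on $Z$ has points $z_1,\dots,z_r$ in its support with

$$\sup_{g\in\mathcal H}\Big|\frac1r\sum_{i=1}^rg(z_i)-\int g\,d\nu\Big|\le\delta .$$

In a complete 4-ary tree, a *copy with $d$ levels* is empty if $d=0$. Otherwise it is a node together with a copy with $d-1$ levels inside each of the four subtrees rooted at its children. The next lemma is standard; compare [19].

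**Lemma 2.5** If the first $\chi d$ levels are coloured with $\chi$ colours, they contain a monochromatic copy with $d$ levels.

**Proof** We show by induction that $d_1+\dots+d_\chi$ levels contain, for some $i$, a copy of colour $i$ with $d_i$ levels. This is trivial if some $d_i=0$. If the root has colour $i$, apply the induction hypothesis to its four subtrees with $d_i-1$ in place of $d_i$. Either one of them contains a required copy of another colour, or all four copies can be joined to the root. ∎

The following is a standard round elimination argument; compare [20]. Give every node of depth $k<h$ in the $m$-ary tree an independent, uniformly distributed pointer to one of its children. The pointers at depth $k$ are known only to party $k+1\bmod2$. They lead from the root to a leaf $\pi^*\in[m]^h$.

**Lemma 2.6** Suppose that $h-1$ alternating messages are sent, party $0$ first, each from an alphabet of size at most $e^b$. Then party $h-1\bmod2$ can name $\pi^*$ with probability at most $1/m+(h-1)\sqrt{b/(2m)}$.

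**Proof** The case $h=1$ is clear. Let $h\ge2$ and fix the coins. The first message $W$ is a function of the independent variables $X_1,\dots,X_m$, where $X_i$ lists the pointers of party $0$ in the $i$th subtree. So the mutual informations satisfy $\sum_iI(W;X_i)\le b$. By Pinsker's inequality, the total variation distance between the law of $(W,X_i)$ and the product of its marginals is at most $\sqrt{b/(2m)}$ on average over $i$.

Now take a problem of height $h-1$ with the roles exchanged. The parties publicly draw $W$ and an independent root pointer $i$, and plant the problem in the $i$th subtree. Party $1$ draws its other pointers uniformly. Party $0$ draws its other pointers conditionally on $(W,X_i)$, arbitrarily if this pair is impossible. They then send the remaining $h-2$ messages. The success probability drops by at most $\sqrt{b/(2m)}$, and induction applies. ∎

**Lemma 2.7** We have $\rho_N\le\tilde\rho_N\le\beta_{2N}/N$, $\ \beta_N\le2N\tilde\rho_N$, and $\tilde\rho_N\le60(\rho_N+2/N)^{1/3}$.

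**Proof** The sum of the even-numbered differences of a martingale is the average of two transforms by signs. This gives the first claim. Any subsum of $N$ differences has the form $N\mathcal Ax$ after terms of the martingale are repeated. This gives the second.

For the third, let $x,F$ be terminal values in $E_1,E_2^*$ with $L^2$-norms at most $1$. Put

$$W=\max(\|x\|,\|F\|),\qquad W^*=\max_k\mathbb E_kW,\qquad \tau_i=\inf\{k:\mathbb E_kW>2^i\}\quad(i\in\mathbb Z).$$

Then $\mathbb EW^2\le2$, and $\mathbb E(W^*)^2\le8$ by Doob's inequality. Fix $R>0$. Let $q_k=\langle L\mathbb E_kx,\mathbb E_kF\rangle$, and define $q_k^i$ in the same way after multiplying $x$ and $F$ by $1_{\{W\le R2^i\}}$. If $\tau_{i-1}\le k<\tau_i$, then

$$|q_k-q^i_k|\le2^{i+1}\mathbb E_k\big[W1_{\{W>R2^i\}}\big].$$

If $k$ lies in no such interval, then $q_k=0$. The expectations of the right sides sum over $i$ to at most $8/R$.

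Condition on $\{\tau_{i-1}<\infty\}$, and apply (2.2) to the truncated martingales at the stopping times $\min(\max(k,\tau_{i-1}),\tau_i)$. The constant runs at the beginning and the end each contribute at most $R^24^i$ to the alternating sum. Hence

$$\mathbb E\sum_{\tau_{i-1}\le k<\tau_i}(-1)^kq^i_k\le(N\rho_N+2)R^24^i\,\mathbb P(W^*>2^{i-1}).$$

Summing over $i$ gives $\tilde\rho_N\le16/R+43R^2(\rho_N+2/N)$. Take $R=(\rho_N+2/N)^{-1/3}$. ∎

**Lemma 2.8** Let $y_1,\dots,y_n$ lie in a Hilbert space. If for each $k$ the numbers $\langle y_k,y_l\rangle$, $l>k$, are nonnegative and nonincreasing in $l$, then $\|\sum_k(-1)^ky_k\|^2\le\sum_k\|y_k\|^2$.

**Proof** Each sum $\sum_{l>k}(-1)^{l-k}\langle y_k,y_l\rangle$ is nonpositive. ∎

## 3. The Main Results

**Theorem 3.1** Let $E_1,E_2$ be real Banach spaces and let $L:E_1\to E_2$ be linear with $\|L\|\le1$. The following are equivalent:

(1) for every $\varepsilon>0$ there are $n,r$ and an $(n,r)$-method with error at most $\varepsilon$ on every finite instance;

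(2) $L$ has no alternating trees;

(3) $\rho_N(L)\to0$;

(4) $\beta_n(L)=o(n)$.

If they hold, then for all $N$ and $\varepsilon>0$ there are $r$ and a deterministic $(2N,r)$-method, sending points only, with error at most $\rho_N(L)+\varepsilon$ on every instance.

**Proof** Conditions (3) and (4) are equivalent by Lemma 2.7. The rest of the proof has five steps.

**Step 1** *(3) implies (2).*

Take a system (2.1) with $h=2N$. Let $\pi$ be uniform on $[m]^h$ and put $M_k=\mathbb E[x_\pi\mid\pi_1,\dots,\pi_k]$. Then $\mathbb E\langle M_k,f_\pi\rangle=\mathbb E\langle x_{\pi'},f_\pi\rangle$, where $\pi'$ shares the first $k$ letters of $\pi$ and is otherwise independent of it. We have $|\pi\wedge\pi'|=k$ with probability at least $1-1/m$. Hence $\rho_N\ge\gamma-4/m$ for all $m$ and $N$.

**Step 2** *(1) implies (2).*

Suppose that $L$ has alternating trees, and consider any $(n,r)$-method. Take a system (2.1) with $h=n$, and random pointers as in Lemma 2.6. Let $P_i$ be the set of leaves whose path follows the pointer at every node of party $i$ that it visits. Put $A_i=\{x_\pi:\pi\in P_i\}$. Both sets contain $x_{\pi^*}$, so they form a finite instance.

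A path in $P_i$ can leave $\pi^*$ only at a node of the other party. Thus

$$|\pi\wedge\pi^*|\equiv i\pmod2\qquad\text{for all }\pi\in P_i\setminus\{\pi^*\}.$$

For $i\equiv h$ this also holds at $\pi=\pi^*$. The other party, which sends the last message, writes its output as a convex combination $\sum\lambda_\pi x_\pi$ over its own leaves. By (2.1),

$$\|u_0-u_1\|\ge\langle u_0-u_1,f_{\pi^*}\rangle\ge\gamma-2\lambda_{\pi^*}.$$

That party can name $\pi$ with probability $\lambda_\pi$ after $h-1$ messages. The alphabet has at most $(3m^h+3)^r$ elements, so Lemma 2.6 gives $\mathbb E\lambda_{\pi^*}\to0$ as $m\to\infty$. The supremum of the error over finite instances is therefore at least $\gamma$.

**Step 3** *If (3) fails, there are oscillating martingales with stable cross pairings.*

Suppose that $\rho_N>4\sigma>0$ for infinitely many $N$. For $z=(x,f)$ and $z'=(x',f')$ in $Z=K\times\mathbb B_{E_2^*}$, put

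$$q(z)=\langle x,f\rangle,\qquad p(z,z')=\big(\langle x,f'\rangle,\langle x',f\rangle\big)\in[-1,1]^2 .$$

Two copies of a martingale *split at time $k$* if they share the same atom of $\mathcal F_k$ and are conditionally independent afterwards. We claim that for all $H$ and $\eta\in(0,1)$ there are $\alpha\in\mathbb R$ and a $Z$-valued martingale $w_0,\dots,w_H$ such that:

(a) with probability at least $1-\eta$, we have $q(w_k)\ge\alpha+\sigma$ for all even $k$ and $q(w_k)\le\alpha$ for all odd $k$;

(b) if $w,w'$ split at time $k<H$, then $\mathbb E|p(w_H,w_H')-p(w_{k+1},w'_{k+1})|^2\le\eta$.

We first obtain (a) for an arbitrary even length $\ell$. By (2.2), for arbitrarily large $N$ there is a $Z$-valued martingale with

$$\sum_{j=1}^N\mathbb E\big[q(z_{2j})-q(z_{2j-1})\big]>4\sigma N.$$

An interval $[a,b]$ contains at least $(b-a)/\sigma-2$ intervals $[\alpha,\alpha+\sigma]$ with $\alpha\in\sigma\mathbb Z$, and $[-1,1]$ contains at most $2/\sigma$ of them. So for some $\alpha$, the expected number of $j$ with $q(z_{2j-1})\le\alpha$ and $q(z_{2j})\ge\alpha+\sigma$ is at least $\sigma N$. With probability at least $\sigma/2$ there are at least $\sigma N/2$ such $j$.

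Put $\tau_0=0$. Let $\tau_i$ be the first time after $\tau_{i-1}$ at which $q\le\alpha$ if $i$ is odd, or $q\ge\alpha+\sigma$ if $i$ is even. The numbers $\mathbb P(\tau_i<\infty)$ are nonincreasing, and they are at least $\sigma/2$ for $i\le\sigma N$. For large $N$, some positive multiple $i$ of $\ell$ therefore satisfies

$$\mathbb P(\tau_{i+\ell}<\infty\mid\tau_i<\infty)\ge1-\eta .$$

Conditionally on $\{\tau_i<\infty\}$, the martingale $w_k=z_{\min(\tau_{i+k},2N)}$, $0\le k\le\ell$, satisfies (a).

If $w,w'$ split at time $i$, then $p(w_j,w_j')$, $j\ge i$, is a martingale by bilinearity. So $v(i,j)=\mathbb E|p(w_j,w_j')|^2\in[0,2]$ is nondecreasing in $j$. Colour each pair $a<b$ in $\{0,\dots,\ell/2\}$ by

$$\big(\lfloor v(2a,2b)/\eta\rfloor,\ \lfloor v(2a+1,2b)/\eta\rfloor\big).$$

If $\ell$ is large in terms of $H$ and $\eta$, Ramsey's theorem gives a homogeneous set $a_0<\dots<a_{H+1}$. Keep only the times $t_k=2a_k+(k\bmod2)$, $0\le k\le H$. This preserves (a). Moreover,

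$$v(t_k,t_H)-v(t_k,t_{k+1})\le v(t_k,2a_{H+1})-v(t_k,2a_{k+1})\le\eta ,$$

which is (b), by orthogonality of martingale increments.

**Step 4** *(2) implies (3).*

Suppose that (3) fails, with $\sigma$ as in Step 3. Fix $m,h$ and put $\delta=\sigma/20$. Partition $[-1,1]^2$ into $\chi$ cells of diameter at most $\delta$. Put

$$d=h\lceil\log_2m\rceil+2,\qquad H=2\chi^2d.$$

Run the martingale of Step 3 on the binary tree of height $H$, giving each node two conditionally independent children. For an internal node $v$ let $p_v=p(w_{v0},w_{v1})$. A bar will denote the mean of the two coordinates.

The conditional mean of $\bar p_v$ is $q(w_v)$. Consider the event that $\bar p_v\ge q(w_v)-\delta$ if $v$ has even depth, or that $\bar p_v\le q(w_v)+\delta$ if it has odd depth. Its conditional probability is at least $\delta/3$. So all these events occur together with probability at least $(\delta/3)^{2^H}$, whatever $\eta$ is.

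The probability that the inequalities in (a) fail on some branch is at most $2^H\eta$. By (b), outside an event of probability $4^H\eta/\delta^2$,

$$|p(w_s,w_{s'})-p_v|\le\delta\quad\text{for all }v\text{ and all leaves }s\text{ below }v0,\ s'\text{ below }v1. \tag{3.1}$$

For small $\eta$ we can therefore fix an outcome in which (3.1) holds, $\bar p_v\ge\alpha+\sigma-\delta$ at even depths, and $\bar p_v\le\alpha+\delta$ at odd depths.

The internal nodes of even depth form a 4-ary tree. Colour such a node $v$ by the cells of $p_v$ and $p_{v0}$. By Lemma 2.5 there is a monochromatic copy with $d$ levels. Let $p^+=p_v$ and $p^-=p_{v0}$ at its root, so that $\bar p^+-\bar p^-\ge\sigma-2\delta$.

Prescribe signs $e_0,\dots,e_{d-1}$ and descend through the copy. At a node $v$ of level $k$, continue below $v00$ and $v10$ if $e_k=+$, and below $v00$ and $v01$ if $e_k=-$. At the end choose one leaf in each subtree reached. This gives $z_s=(x_s,f_s)\in Z$, $s\in\{0,1\}^d$, with

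$$|p(z_s,z_{s'})-p^{e_k}|\le2\delta\quad\text{whenever }|s\wedge s'|=k,\ s_{k+1}=0,\ s'_{k+1}=1 . \tag{3.2}$$

The two coordinates of $p^\pm$ may differ, and we remove this asymmetry by a reflection. For $s\in\{0,1\}^{d-1}$, let $\hat s$ be its bitwise complement and put

$$X_s=\tfrac12(x_{0s}+x_{1\hat s}),\qquad F_s=\tfrac12(f_{0s}+f_{1\hat s}).$$

Let $s\ne s'$ and $|s\wedge s'|=k-1$. The pairs $(0s,0s')$ and $(1\hat s,1\hat s')$ separate at level $k$ in opposite orders. The two mixed pairs separate at level $0$ in opposite orders. By (3.2),

$$\big|\langle X_s,F_{s'}\rangle-\tfrac12(\bar p^{e_k}+\bar p^{e_0})\big|\le2\delta .$$

Finally encode $\pi\in[m]^h$ by $h$ blocks of $\lceil\log_2m\rceil$ bits, and append one more bit. Choose the sign $(-1)^{j-1}$ throughout the $j$th block and $(-1)^h$ for the last bit. Then the vectors $X_{\pi0}$ and functionals $F_{\pi1}$ satisfy (2.1) with

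$$\gamma=\tfrac12(\sigma-2\delta)-4\delta=\sigma/4.$$

This does not depend on $m$ or $h$, so (2) fails.

**Step 5** *Construction of the method under (2).*

Consider $\mathbb B_{E_2^*}$ as a family of functions on $K$, or $K$ as a family of functions on $\mathbb B_{E_2^*}$. In either case, a $\gamma$-shattered set of size $m^h$ yields (2.1). So Lemma 2.4 applies to both families. Given $\delta>0$, we can therefore choose $r_0$ such that:

(i) for $A\subset K$, each point of $\overline{\operatorname{conv}}A$ is within $\delta$ of an average of $r_0$ points of $A$;

(ii) each convex combination of functionals of norm at most $2$ is, uniformly on $K$, within $\delta$ of an average of $r_0$ of them.

Put $s_k=(-1)^k/N$. For $0\le k\le2N$ and $x,S\in E_2$ define

$$G_k(x,S)=\sup_M\Big\{\mathbb E\Big\|S+\sum_{j>k}s_jM_j\Big\|-\frac kN\|x-\mathbb EM_{2N}\|\Big\},$$

where $M_1,\dots,M_{2N}$ ranges over $K$-valued martingales. This function is convex and 1-Lipschitz in $S$, and 2-Lipschitz in $x$. It is concave in $x$, because two martingales can be mixed by an initial coin toss. Also $G_0(x,0)=\rho_N$, and $G_{2N}(x,S)=\|S\|$ for $x\in K$. Replacing $M_1,\dots,M_k$ by the constant $\mathbb EM_{2N}$ shows that

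$$G_k(x,S+s_kx)\le G_{k-1}(x,S). \tag{3.3}$$

The parties agree in advance on a supergradient $g_k(v,S)$ of $G_k(\cdot,S)$ at each point $v$. Its norm is at most $2$.

Start with $S_0=0$ and $a_0\equiv\rho_N$. The $k$th message consists of $r_0(r_0+1)$ points of the sender's set $A$. They are read as averages $c_k,v_1,\dots,v_{r_0}$ of $r_0$ points each. Both parties compute

$$\begin{cases}
S_k=S_{k-1}+s_kc_k,\\[2pt]
\xi_k=r_0^{-1}\sum_{i=1}^{r_0}g_k(v_i,S_k),\\[2pt]
a_k(x)=\langle x,\xi_k\rangle+\sup_{y\in K}\big(G_k(y,S_k)-\langle y,\xi_k\rangle\big).
\end{cases} \tag{3.4}$$

Thus $a_k$ is affine and $G_k(\cdot,S_k)\le a_k$ on $K$. The sender chooses any message for which

$$a_k\le a_{k-1}+8\delta\quad\text{on }D=\overline{\operatorname{conv}}A. \tag{3.5}$$

We show that such a message exists. The function

$$\varphi(c,x)=G_k(x,S_{k-1}+s_kc)-a_{k-1}(x)$$

on $D\times D$ satisfies $\varphi(x,x)\le0$ by (3.3). Lemma 2.3 gives $c\in D$ with $\varphi(c,\cdot)\le0$ on $D$. By (i), choose $c_k$ within $\delta$ of $c$. Then $G_k(\cdot,S_k)\le a_{k-1}+\delta$ on $D$.

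For an average $v$ of $r_0$ points of $A$, let

$$\ell_v(x)=G_k(v,S_k)+\langle x-v,g_k(v,S_k)\rangle .$$

This is an affine majorant of $G_k(\cdot,S_k)$. Each $x\in D$ is within $\delta$ of some such $v$, and then

$$\ell_v(x)\le G_k(x,S_k)+4\delta\le a_{k-1}(x)+5\delta.$$

Apply Lemma 2.3 to $(x,\ell)\mapsto a_{k-1}(x)-\ell(x)$. It gives a convex combination $\ell$ of the $\ell_v$ with $\ell\le a_{k-1}+6\delta$ on $D$. By (ii), choose $v_1,\dots,v_{r_0}$ so that $\xi_k$ is within $\delta$ of the linear part of $\ell$ on $K$. Then $a_k\le\ell+2\delta$ on $K$, which proves (3.5).

The outputs are $u_0=\frac1N\sum_jc_{2j-1}$ and $u_1=\frac1N\sum_jc_{2j}$. If $y$ lies in both closed convex hulls, then

$$\|u_0-u_1\|=\|S_{2N}\|=G_{2N}(y,S_{2N})\le a_{2N}(y)\le\rho_N+16N\delta .$$

Taking $\delta=\varepsilon/(16N)$ proves the last assertion of the theorem. Together with Step 4, it shows that (2) implies (1). ∎

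Next consider the operators

$$(Vx)(t)=\int_0^tx,\qquad (V_2x)(a,b)=\int_0^a\!\!\int_0^bx,$$

from $L^1[0,1]$ to $C[0,1]$ and from $L^1([0,1]^2)$ to $C([0,1]^2)$. On probability densities, they measure the error by the Kolmogorov distance. Neither is weakly compact.

**Theorem 3.2** (1) We have $\frac18N^{-1/2}\le\rho_N(V)\le5N^{-1/2}$. Hence for each $N$ there are $r$ and a $(2N,r)$-method for $V$ with error at most $6N^{-1/2}$ on every instance.

(2) For all $n,r$, every $(n,r)$-method for $V_2$ has worst-case error at least $1/5$ over finite instances.

**Proof** (1) By (2.2) and approximation, we must bound $\sum_k(-1)^k\mathbb E\int(Vx_k)g_k$ for martingales $x_k,g_k$ in $\mathbb B_{L^1}$. Splitting the terminal values into positive and negative parts costs a factor $4$, so assume that they are nonnegative. Add the missing mass of $x_k$ uniformly on $[1,2]$ and that of $g_k$ uniformly on $[-1,0]$, and let $V$ integrate from $-\infty$. The pairing is unchanged, and $x_k,g_k$ are now probability densities on $\mathbb R$.

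The function $U_k=V(x_k+g_k)-1$ increases from $-1$ to $1$. Since $\int(Vg_k)g_k=1/2$, we have $\int(Vx_k)g_k=\int U_kg_k+1/2$. As $g_{2N}\le U_{2N}'$, the Cauchy–Schwarz inequality gives

$$\Big|\sum_k(-1)^k\mathbb E\int(Vx_k)g_k\Big|^2\le\mathbb E\int\Big(\sum_k(-1)^kU_k\Big)^2U'_{2N}. \tag{3.6}$$

For $k\le l$, integration by parts gives

$$\mathbb E\int U_kU_lU'_{2N}=\mathbb E\int U_kU_lU_l'=\frac12\,\mathbb E\int(1-U_l^2)U_k' .$$

This is nonnegative and equals $2/3$ for $l=k$. It is nonincreasing in $l$, because $U_l(t)^2$ is a submartingale and $U_k'\ge0$. By Lemma 2.8, the right side of (3.6) is at most $4N/3$. The upper bound follows.

For the lower bound, let $t$ be uniform on $[0,1]$, and let $x_k$ be the uniform density on the dyadic interval of length $2^{-k}$ containing $t$. Then $(Vx_k)(t)$ is the fractional part of $2^kt$. So $\sum_k(-1)^k(Vx_k)(t)$ has mean zero and is a linear combination of the binary digits of $t$. At least $2N$ coefficients have modulus at least $1/4$. By Khintchine's inequality, its mean modulus is at least $\sqrt N/8$.

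(2) Order $[m]^{h+1}$ lexicographically in two ways: as usual, and with the alphabet reversed in every second position. The two orders agree on a pair of distinct words exactly when their common initial segment has even length. Choose points $P_s\in(0,1)^2$, $s\in[m]^{h+1}$, whose two coordinates realize these orders.

For $\pi\in[m]^h$, let $x_\pi$ be the image under $V_2$ of a probability density supported very near $P_{\pi1}$. With $(a,b)=P_{\pi2}$, put

$$\langle y,f_\pi\rangle=\tfrac15\big(2y(a,b)-y(a,1)-y(1,b)+y(1,1)\big).$$

For a distribution function $y$, this is one fifth of the mass lying south-west or north-east of $(a,b)$. So (2.1) holds with $t=0$ and $\gamma=1/5$, and Step 2 above applies. ∎

We now pass from an operator to a space. Let $Y$ be the space of absolutely continuous functions on $[0,1]$ that vanish at $0$. For $\lambda\ge1$, $y\in Y$ and $x\in C[0,1]$, put

$$J_\lambda(y)=\max\Big(\frac{\|y'\|_1}\lambda,\|y\|_\infty\Big),\qquad \kappa_\lambda(x)=\inf_{y\in Y}\Big(\frac{\|y'\|_1}\lambda+\|x-y\|_\infty\Big).$$

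Let $X$ be the real interpolation space of all $x\in C[0,1]$ with

$$\|x\|_X^2=\sum_{j\ge0}2^j\kappa_{2^j}(x)^2<\infty .$$

**Theorem 3.3** The Banach space $X$ is not reflexive, and

$$\rho_N(X)\lesssim N^{-1/60},\qquad \beta_n(X)\lesssim n^{59/60}.$$

**Proof** We have $\|x\|_\infty\le\|x\|_X$, and $\|y\|_X\le\sqrt2\,\|y'\|_1$ for $y\in Y$. The functions $\min(1,jt)$, $j\ge1$, are thus bounded in $X$. They have no weakly convergent subsequence in $C[0,1]$, so $X$ is not reflexive.

Let $L_\lambda:(Y,J_\lambda)\to(C[0,1],\kappa_\lambda)$ be the inclusion. Steps 1–3 prove that

$$\rho_N(L_\lambda)\lesssim N^{-1/10}\quad\text{uniformly in }\lambda\ge1, \tag{3.7}$$

and Step 4 deduces the theorem.

**Step 1** *Reduction to a bilinear estimate.*

A functional of norm at most $1$ for $\kappa_\lambda$ is a measure $\nu$ with $\|\nu\|\le1$. It acts on $Y$ as $x\mapsto\lambda^{-1}\int gx'$, where $g(t)=\lambda\nu((t,1])$. The function $g$ has variation at most $\lambda$, and $|g|\le1$ almost everywhere.

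Extend $g$ by zero and mollify it. Extend $x$ to be constant on $[1,2]$, linear on $[2,3]$ and zero outside $(0,3)$. Put $n=2N$. After an integration by parts, it suffices to prove

$$\Big|\sum_{k=1}^n(-1)^k\,\mathbb E\int x_kg_k'\Big|\lesssim\lambda n^{9/10}. \tag{3.8}$$

Here $x_k=\mathbb E_kx$ and $g_k=\mathbb E_kg$. The random functions $x,g$ are absolutely continuous, supported in $[-1,3]$, bounded by $1$, and of variation at most $3\lambda$.

**Step 2** *Localization.*

Put $\mu=|x'|+|g'|+1$, $\ \mu_k=\mathbb E_k\mu$ and $\mu_k(s,t)=\int_s^t\mu_k$. Then $\mu_k(-1,3)\le10\lambda$. For $b\ge1$ define

$$y_k(t)=\int_{-\infty}^te^{-\mu_k(s,t)/b}\,x_k'(s)\,ds,\qquad\text{so that}\qquad y_k\mu_k=b(x_k'-y_k'). \tag{3.9}$$

Integration by parts shows that $x_k(t)-y_k(t)$ is an average of values of $x_k$, so $|y_k|\le2$. Fubini's theorem gives $\int|y_k|\mu_k\le3b\lambda$, and hence $\int|y_k'|\le6\lambda$. By (3.9),

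$$\Big|\int(x_k-y_k)g_k'\Big|=\frac1b\Big|\int g_ky_k\mu_k\Big|\le\frac{20\lambda}b .$$

Put $\Gamma_{kl}=\mathbb E\int y_ky_l\mu$. Since $\mathbb E\int y_kg_k'=\mathbb E\int y_kg'$ and $|g'|\le\mu$, the left side of (3.8) is at most

$$\frac{20\lambda n}b+\Big(3\lambda\sum_{k,l}(-1)^{k+l}\Gamma_{kl}\Big)^{1/2}. \tag{3.10}$$

We have $\Gamma_{kk}\le6b\lambda$. For $l>k$, replace $\mu$ by $\mu_l$ and use (3.9) to get

$$\Gamma_{kl}=b\,\mathbb E\int y_kx_k'+b\,\mathbb E\int y_k'y_l . \tag{3.11}$$

The first term is independent of $l$ and has modulus at most $6b\lambda$.

**Step 3** *The second term in (3.11).*

Fix $k$ and $R\ge1$, and condition on an atom of $\mathcal F_k$. Cut $[-1,3]$ into at most $1+10\lambda/R$ intervals of $\mu_k$-mass at most $R$, and extend the last one to $+\infty$. If $t$ lies in an interval with left endpoint $a$, then

$$y_l(t)=y_l(a)e^{-\mu_l(a,t)/b}+\int_a^t\psi_l\,x_l',\qquad \psi_l(s)=e^{-\mu_l(s,t)/b}. \tag{3.12}$$

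The first term vanishes on the first interval. On each other interval it is monotone in $t$ and bounded by $2$. Since $|y_k|\le2$, integration by parts bounds its integral against $y_k'$ by $12$ on each interval. Its total contribution is at most $120\lambda/R$ for each $l$.

For the second term, fix $t$. The function $\psi_l$ increases from $0$ to $1$ on $(-\infty,t]$, and $b\psi_l'=\psi_l\mu_l$. So for $k<l\le j$,

$$\mathbb E\int_{-\infty}^t\psi_l\psi_j\mu=b\Big(1-\mathbb E\int_{-\infty}^t\psi_j\psi_l'\Big).$$

This is nonnegative and equals $b/2$ for $j=l$. It is nonincreasing in $j$, because $\psi_j(s)$ is a submartingale. Also $|x'|\le\mu$ and $\mathbb E\int_a^t|x'|\le R$. The Cauchy–Schwarz inequality and Lemma 2.8 give

$$\Big|\sum_{l>k}(-1)^l\,\mathbb E\int_a^t\psi_lx_l'\Big|=\Big|\mathbb E\int_a^t\Big(\sum_{l>k}(-1)^l\psi_l\Big)x'\Big|\le\sqrt{Rnb}.$$

Integrate this against $|y_k'(t)|$ and remove the conditioning. By (3.11) and (3.12),

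$$\Big|\sum_{l>k}(-1)^l\Gamma_{kl}\Big|\lesssim b\lambda\Big(1+\frac nR+\sqrt{Rnb}\Big).$$

Take $b=n^{1/10}$ and $R=n^{3/10}$. The double sum in (3.10) is then $\lesssim\lambda n^{9/5}$. This proves (3.8), and hence (3.7).

**Step 4** *Interpolation.*

By (3.7) and Lemma 2.7,

$$\theta:=\sup_{\lambda\ge1}\tilde\rho_N(L_\lambda)\lesssim N^{-1/30}.$$

Given $x\in X$, choose $w_j\in Y$ with $2^{-j}\|w_j'\|_1+\|x-w_j\|_\infty\le2\kappa_{2^j}(x)$. Put $x^0=w_0$ and $x^j=w_j-w_{j-1}$. Then $x=\sum_jx^j$ uniformly, and $J_{2^j}(x^j)\le6\kappa_{2^j}(x)$.

Apply this decomposition to the terminal value of an $X$-valued martingale, and identify martingales with their terminal values. We have

$$\kappa_{2^i}\le\min(1,2^{j-i})J_{2^j},\qquad \kappa_{2^i}\le\max(1,2^{j-i})\kappa_{2^j}.$$

Since $\mathcal A$ has norm at most $2$ on every Bochner space $L^2$, it follows that

$$2^{i/2}\|\kappa_{2^i}(\mathcal Ax^j)\|_{L^2}\le\min\big(2\cdot2^{-|i-j|/2},\ \theta\,2^{|i-j|/2}\big)\,2^{j/2}\|J_{2^j}(x^j)\|_{L^2}.$$

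The sum of these minima over $i-j\in\mathbb Z$ is $\lesssim\sqrt\theta$. Young's convolution inequality in $\ell_2$ gives $\tilde\rho_N(X)\lesssim\sqrt\theta\lesssim N^{-1/60}$. Lemma 2.7 completes the proof. ∎

**Remark 3.4** The proof of Theorem 3.2(2) needs only uniformly bounded finite arrays of vectors and functionals, of arbitrary size, with $\langle x_{ij},f_{kl}\rangle=1_{\{i\le k,\ j\le l\}}$. This is the local 2-structure of Davis, Johnson and Lindenstrauss [21], who showed that it is present in $E$ whenever $E^{**}/E$ is not reflexive. So a uniform rate for the identity of $E$ forces $E^{**}/E$ to be reflexive, although $E$ need not be.

## 4. Application to split feasibility and fixed point problems

Let $E_1$ be reflexive, strictly convex and smooth, with duality mapping $J$. Put

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$

For a nonempty closed convex set $\Omega$, let $\Pi_\Omega y$ be the unique minimizer of $\phi(\cdot,y)$ on $\Omega$. We return to (1.2), with party $0$ knowing $B$ and party $1$ knowing $T$.

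**Theorem 4.1** Let $E_1$ be as above and have the Kadec–Klee property, and let $E_2$ be strictly convex. Let $B:E_1\to2^{E_1^*}$ be maximal monotone and $T:E_2\to E_2$ nonexpansive. Suppose that $\|L\|\le1$, that $L$ has no alternating trees, and that the solution set $\Omega$ of (1.2) is nonempty. Let $x_1\in E_1$ and a positive bound $R\ge\|\Pi_\Omega x_1\|$ be given.

Then for each $N$, an exchange of $2N$ messages, whose size depends only on $L$ and $N$, produces $u_N\in B^{-1}0$ with

$$\|Lu_N-TLu_N\|\le2R\big(\rho_N(L)+1/N\big).$$

Moreover, $u_N\to\Pi_\Omega x_1$ in norm.

**Proof** Put $x^*=\Pi_\Omega x_1$ and $\Delta=(R+\|x_1\|)^2$. For $1\le i\le N$ let

$$C_i=\{x\in B^{-1}0:\ \|x\|\le R,\ \phi(x,x_1)\le i\Delta/N\}.$$

The sets $R^{-1}L(C_i)$ and $K\cap R^{-1}F(T)$ are convex and weakly compact. For all nonempty $C_i$ in parallel, run (3.4) on this pair of sets with $\varepsilon=1/N$. Messages satisfying (3.5) exist whether or not the sets intersect.

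Take the least $i$ whose run ends with $\|S_{2N}\|\le\rho_N+1/N$. Every $i$ with $x^*\in C_i$ qualifies. Choose $u_N\in C_i$ so that $R^{-1}Lu_N$ is the output of party $0$ in that run. Then

$$\operatorname{dist}(Lu_N,F(T))\le R(\rho_N+1/N),\qquad \phi(u_N,x_1)\le\phi(x^*,x_1)+\Delta/N .$$

The first inequality gives the residual bound, since $T$ is nonexpansive.

By Theorem 3.1, $\rho_N\to0$. So every weak cluster point of $\{u_N\}$ lies in $\Omega$, and by the second inequality it equals $x^*$. Thus $u_N\rightharpoonup x^*$, and the second inequality then gives $\limsup\|u_N\|\le\|x^*\|$. The Kadec–Klee property yields $u_N\to x^*$. ∎

**Remark 4.2** Theorem 4.1 has the same limit as [4, Theorem 3.1] and adds a rate, at the cost of more work between exchanges. Its hypothesis on $L$ holds whenever $E_1$ or $E_2$ is super-reflexive, but also in other cases.

For example, take increasing finite-dimensional subspaces $X_j\subset X$ whose union has nonreflexive closure. Let $E_1=(\sum_jX_j)_{\ell_2}$, with an equivalent smooth and locally uniformly convex norm. This space is reflexive and has no equivalent uniformly convex norm. Since $\ell_2$-sums preserve bounds on $\tilde\rho_N$, Theorem 4.1 gives the residual $O(RN^{-1/60})$ for every $L$ on $E_1$ with $\|L\|\le1$.

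**Remark 4.3** The necessity part of Theorem 3.1 concerns problem (1.1). Its polytopes need not be fixed point sets of nonexpansive mappings, so we claim no converse to Theorem 4.1. We also do not claim that $\rho_N$ is the least error attainable with $2N$ messages, or that the exponent $1/60$ is optimal.

## References

[1] Censor, Y., Elfving, T.: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms 8, 221–239 (1994).

[2] Takahashi, W., Xu, H.K., Yao, J.C.: Iterative methods for generalized split feasibility problems in Hilbert spaces. Set-Valued Var. Anal. 23, 205–221 (2015).

[3] Schöpfer, F., Schuster, T., Louis, A.K.: An iterative regularization method for the solution of the split feasibility problem in Banach spaces. Inverse Problems 24, 055008 (2008).

[4] Liu, M., Chang, S.S., Zuo, P., Li, X.: Iterative methods for solving split feasibility problems and fixed point problems in Banach spaces. Filomat 33, 5345–5353 (2019).

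[5] Kwapień, S.: Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients. Studia Math. 44, 583–595 (1972).

[6] Kane, D.M., Livni, R., Moran, S., Yehudayoff, A.: On communication complexity of classification problems. Proc. COLT (2019); arXiv:1711.05893.

[7] Sherman, J.: Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. Proc. STOC, 452–460 (2017).

[8] Arjevani, Y., Shamir, O.: Communication complexity of distributed convex learning and optimization. Proc. NIPS (2015); arXiv:1506.01900.

[9] Pisier, G.: Martingales with values in uniformly convex spaces. Israel J. Math. 20, 326–350 (1975).

[10] Wenzel, J.: The UMD constants of the summation operators. Quaest. Math. 27, 111–136 (2004).

[11] Lorist, E., van Neerven, J.: The bounds $\hbar_{p,X}\lesssim(\beta_{p,X})^2$ and $\beta_{p,X}\lesssim(\hbar_{p,X})^2$ are sharp. arXiv:2609.10444 (2026).

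[12] Pisier, G., Xu, Q.: Random series in the real interpolation spaces between the spaces $v_p$. Lecture Notes in Math. 1267, 185–209. Springer (1987).

[13] Burkholder, D.L.: A geometrical characterization of Banach spaces in which martingale difference sequences are unconditional. Ann. Probab. 9, 997–1011 (1981).

[14] Kalton, N., Konyagin, S.V., Veselý, L.: Delta-semidefinite and delta-convex quadratic forms in Banach spaces. Positivity 12, 221–240 (2008).

[15] Foster, D.J., Rakhlin, A., Sridharan, K.: ZigZag: a new approach to adaptive online learning. Proc. COLT (2017).

[16] Moran, S., Yehudayoff, A.: Sample compression schemes for VC classes. J. ACM 63, Article 21 (2016).

[17] Fan, K.: Minimax theorems. Proc. Nat. Acad. Sci. USA 39, 42–47 (1953).

[18] Alon, N., Ben-David, S., Cesa-Bianchi, N., Haussler, D.: Scale-sensitive dimensions, uniform convergence, and learnability. J. ACM 44, 615–631 (1997).

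[19] Alon, N., Livni, R., Malliaris, M., Moran, S.: Private PAC learning implies finite Littlestone dimension. Proc. STOC, 852–860 (2019).

[20] Sen, P., Venkatesh, S.: Lower bounds for predecessor searching in the cell probe model. J. Comput. System Sci. 74, 364–385 (2008).

[21] Davis, W.J., Johnson, W.B., Lindenstrauss, J.: The $\ell_1^n$ problem and degrees of non-reflexivity. Studia Math. 55, 123–139 (1976).
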